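# Sharp Worst-Case Accuracy of Singular Perturbation-Based Order Reduction under Discontinuous and Rough Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Reduced models of microgrids (MGs) are driven by set-point steps and irregular fluctuations, yet the standard all-time error bounds of singular perturbation theory (SPT) require a bounded input derivative. This paper determines the worst-case error without that requirement. Suppose that the inputs are bounded by $\mu$ and that, on each unit time interval, approximating them within $\delta$ by step functions costs total variation at most $\mathcal V(\delta)$. We prove that the error of the slow states is, uniformly in time, at most a constant times
$$E(\varepsilon)=\varepsilon+\int_0^\mu\min\{\delta,\varepsilon\mathcal V(\delta)\}\,d\delta .$$
The model must have locally Lipschitz first derivatives. Its reduced-order model (ROM) must be input-to-state stable, with uniformly exponentially stable linearizations along its trajectories. Its boundary layer model (BLM) must be uniformly globally asymptotically stable, with Hurwitz linearization. Finally, either abrupt input changes must not cluster, or bounded forcing must keep the fast states bounded. For every nonzero $\mathcal V$, one fixed input attains the rate in the power calculation block of an inverter. Thus $O(\varepsilon)$ accuracy is guaranteed exactly when $\mathcal V$ is integrable. For $\gamma$-Hölder inputs, with boundedly many steps per unit time allowed, the sharp rates are $\varepsilon$, $\varepsilon\ln(1/\varepsilon)$ and $\varepsilon^{2\gamma}$ for $\gamma$ above, at and below $1/2$. Both linearization conditions are necessary for $O(\varepsilon)$ accuracy that persists under $O(\varepsilon)$ disturbances.

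## I. Introduction

Inverter-based microgrids (MGs) couple slow power controllers to fast filter and line dynamics, so their detailed models are large and stiff. Singular perturbation theory (SPT) replaces such a model by a reduced-order model (ROM) for the slow states and a boundary layer model (BLM) for the fast transients. One then needs to know how large the error is under the inputs that an MG receives.

In [2], SPT was combined with Kron reduction for islanded MGs, and in [3] it was applied to small-signal models. A modular reduction with accuracy guarantees, based on linearized models, was developed in [4]. Ma, Wang, Yuan and Hong [1] proposed a large-signal order reduction (LSOR) with external inputs. Their theorem assumes input-to-state stability (ISS) of the ROM, exponential stability of its unforced equilibrium, and uniform global asymptotic stability (GAS) of the BLM. It asserts an $O(\varepsilon)$ error for all time when $u$ and $\dot u$ are bounded. However, the bound on $\dot u$ excludes the step commands simulated in [1]. Moreover, as shown below, these hypotheses do not imply the asserted accuracy.

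The classical infinite-interval estimates [5], [6, Thm. 11.2] also require bounded time derivatives. Contraction theory gives explicit constants [7], [8]. The closest result known to us is that of Cothren, Bullo and Dall'Anese [8, Thm. 4.9], which treats a contracting ROM and a contracting fast subsystem. Its bound contains $\varepsilon\,\mathrm{ess\,sup}|\dot u|$, so it covers neither steps nor nowhere differentiable inputs. In [9], [10], ISS properties of two-time-scale systems were established. Discontinuous controls were studied in [11]–[13], with emphasis on trajectory sets and optimal costs. In [14], a fast linear relaxation driven by Brownian motion was shown to leave an area term in the limit, and a related effect drives our lower bound. To our knowledge, matching upper and lower error bounds in terms of input roughness have not been available.

This paper provides such bounds. Its contributions are the following.

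- Under Assumptions 1–5 of Section III, which are the hypotheses listed in the abstract, the error is $O(E(\varepsilon))$ for all time (Theorem 1). It remains $O(\varepsilon)$ for inputs with bounded $p$-variation on unit intervals, for every $p<2$.
- The rate is attained for every nonzero profile $\mathcal V$ (Theorem 3). This yields a necessary and sufficient integral test for guaranteed first-order accuracy (Corollary 1).
- Our two linearization conditions are necessary for first-order accuracy that is robust to $O(\varepsilon)$ disturbances (Theorem 2). Two disturbance-free examples show that the accuracy claims of [1, Thm. 1] fail without them.

Section II introduces an inverter model and the input classes. Section III states and proves the assessment theorems. Section IV gives the lower bound and the counterexamples, and Section V concludes.

## II. Large-Signal Modeling of an Inverter and Its Inputs

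### A. Power Calculation and Coupling Inductor

Write $dq$ quantities as complex numbers. Let an inverter with output voltage $V_{\rm o}$ feed a series branch with resistance $R_{\rm c}$ and inductance $L_{\rm c}$. With the component models of [1], its filtered complex power $S$ and its current $I_{\rm o}$ satisfy
$$\dot S=-\omega_{\rm c}S+1.5\,\omega_{\rm c}V_{\rm o}\bar I_{\rm o},\qquad L_{\rm c}\dot I_{\rm o}=V_{\rm o}-R_{\rm c}I_{\rm o}-\mathrm i\omega_{\rm n}L_{\rm c}I_{\rm o}.$$
Measure time in units of $1/\omega_{\rm c}$. Put $x=R_{\rm c}S/1.5$, $z=R_{\rm c}I_{\rm o}$, $u=V_{\rm o}$, $\varepsilon=\omega_{\rm c}L_{\rm c}/R_{\rm c}$ and $\omega=\omega_{\rm n}/\omega_{\rm c}\ge0$. Then
$$\dot x=-x+u\bar z,\qquad \varepsilon\dot z=u-z-\mathrm i\varepsilon\omega z. \tag{1}$$
This block will supply the worst case for the general theory.

### B. Input Signals

Inputs are Borel functions on $[0,\infty)$, and $\|u\|=\sup_t|u(t)|$. A *step function* on a compact interval is right-continuous and piecewise constant, with finitely many jumps $\Delta v(s)$, all interior. We write $\operatorname{Var}$ for total variation.

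*Definition 1 (Variation profile):* Let $\mathcal V:(0,\mu]\to[0,\infty)$ be nonincreasing. A family $\mathcal U$ of inputs has amplitude $\mu$ and profile $\mathcal V$ if every $u\in\mathcal U$ satisfies $\|u\|\le\mu$ and, for all $a\ge0$ and $\delta\in(0,\mu]$,
$$\inf\{\operatorname{Var}v:\ v\text{ a step function on }[a,a+1],\ |u-v|\le\delta\text{ a.e.}\}\le\mathcal V(\delta).$$

This infimum is a version of the truncated variation [16]. By projecting onto a ball, we always take $|v|\le\mu$. Define
$$E(\varepsilon)=\varepsilon+\int_0^\mu\min\{\delta,\varepsilon\mathcal V(\delta)\}\,d\delta. \tag{2}$$
As $\varepsilon\to0$, dominated and monotone convergence give
$$E(\varepsilon)\to0,\qquad E(\varepsilon)/\varepsilon\ \uparrow\ 1+\int_0^\mu\mathcal V(\delta)\,d\delta. \tag{3}$$

For example, let $u$ be right-continuous with $p$-variation at most $M$ on unit intervals, where $p\ge1$. This means that $\sum_k|u(t_{k+1})-u(t_k)|^p\le M^p$ for every partition of such an interval. Sample and hold $u$ at the times $t_{k+1}=\inf\{t>t_k:|u(t)-u(t_k)|>\delta\}$. Each jump has size at least $\delta$, so $\mathcal V(\delta)=M^p\delta^{1-p}$ is a profile (cf. [16]). Splitting (2) at $\delta=M\varepsilon^{1/p}$ gives, up to constant factors,
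$$E(\varepsilon)\asymp\begin{cases}\varepsilon,&p<2,\\ \varepsilon\ln(1/\varepsilon),&p=2,\\ \varepsilon^{2/p},&p>2.\end{cases} \tag{4}$$
Bounded inputs that have boundedly many jumps per unit time, and are uniformly $\gamma$-Hölder between jumps, belong to this class with $p=1/\gamma$.

## III. LSOR with a Sharp Stability and Accuracy Assessment

We first define the reduced models. We then prove the error bound and the necessity of its linearization conditions, and close with an assessment procedure.

### A. Reduced Models

For $x\in\mathbb R^n$, $z\in\mathbb R^m$ and $\varepsilon\in(0,1]$, consider
$$\dot x=f(x,z,u,\varepsilon)+\varepsilon d_1(t),\qquad \varepsilon\dot z=g(x,z,u,\varepsilon)+\varepsilon d_2(t). \tag{5}$$
The disturbances are measurable with $|d_1|,|d_2|\le1$, and the model of [1] is the case $d_1=d_2=0$. Solutions are absolutely continuous, and relations involving derivatives or inputs are understood almost everywhere.

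Let $h$ satisfy $g(x,h(x,u),u,0)=0$, and put $y=z-h(x,u)$. The ROM and the BLM are
$$\dot{\hat x}=F(\hat x,u):=f(\hat x,h(\hat x,u),u,0), \tag{6}$$
$$d\eta/d\tau=G(x,u,\eta):=g(x,\eta+h(x,u),u,0), \tag{7}$$
where $(x,u)$ is frozen in (7). Let $\hat x_a$ solve (6) with $\hat x_a(a)=x(a)$, and write $\hat x=\hat x_0$. Let $\hat y$ solve (7) with parameters $(x(0),u(0))$ and $\hat y(0)=y(0)$.

Each input step starts a new fast transient, which $\hat y$ cannot describe. We therefore also use the fast equation driven by the ROM:
$$\varepsilon\dot{\hat z}=g(\hat x,\hat z,u,0),\qquad\hat z(0)=z(0). \tag{8}$$
It does not feed back into (6).

### B. Stability and Accuracy Assessment Theorem

*Assumption 1 (Regularity):* The functions $f,g,h$ have locally Lipschitz first derivatives, for $\varepsilon\in[0,1]$.

*Assumption 2 (Stability of ROM):* The ROM is ISS. That is, there are $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$ with $|\hat x(t)|\le\beta(|\hat x(0)|,t)+\alpha(\|u\|)$.

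*Assumption 3 (Stability of BLM):* There is $\beta_y\in\mathcal{KL}$ such that the solutions of (7) satisfy $|\eta(\tau)|\le\beta_y(|\eta(0)|,\tau)$ for all $(x,u)$. Moreover, $A(x,u):=g_z(x,h(x,u),u,0)$ is Hurwitz for all $(x,u)$.

*Assumption 4 (Inputs):* The family $\mathcal U$ has amplitude $\mu$ and profile $\mathcal V$, and at least one of the following holds.

- (a) *No clustering.* There is an integer $N$ with this property: for each $\delta>0$ there is $\sigma>0$ such that, for every $u\in\mathcal U$, every interval of length at most $\sigma$ splits into at most $N$ subintervals on each of which $u$ is within $\delta$ of a constant.
- (b) *Bounded fast response.* For each $R$ there is $R'$ such that $|\zeta|\le R'$ along every solution of $d\zeta/d\tau=g(\chi(\tau),\zeta,v(\tau),0)+w(\tau)$ with $|\zeta(0)|\le R$ and measurable $|\chi|,|v|\le R$, $|w|\le1$.

*Assumption 5 (Stability along ROM trajectories):* There are $M_x,\lambda>0$ such that, for all $u\in\mathcal U$ and $|\hat x(0)|\le\mu$, the transition matrix $\Phi$ of $F_x(\hat x(t),u(t))$ satisfies $|\Phi(t,s)|\le M_xe^{-\lambda(t-s)}$ for $t\ge s\ge0$.

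*Remark 1:* The inputs of [1] and the piecewise Hölder inputs of Section II-B satisfy Assumption 4(a). Assumptions 3 and 4(b) hold if $g(x,z,u,0)=Az+g_0(x,u)$ with a constant Hurwitz matrix $A$, as for a stable linear filter and current loop. Assumption 5 holds for a contracting ROM. It also follows from the ROM hypotheses of [1] if the inputs are small enough. In that case, after a uniformly bounded time, $F_x(\hat x,u)$ stays close to the Hurwitz matrix $F_x(0,0)$.

**Theorem 1:** Let Assumptions 1–4 hold. There are $\varepsilon^*,C>0$ such that the following statements hold for all $\varepsilon\le\varepsilon^*$, all $u\in\mathcal U$, all $|x(0)|,|y(0)|\le\mu$, and all disturbances.

(i) The solution of (5) exists on $[0,\infty)$ and is uniformly bounded. For each $T>0$ there is a uniform constant $C_T$ such that, for all $a\ge0$,
$$\int_a^{a+1}|y|^2dt\le CE(\varepsilon),\qquad\sup_{[a,a+T]}|x-\hat x_a|\le C_TE(\varepsilon). \tag{9}$$
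For each $\xi>0$, once $\varepsilon$ is below a threshold depending on $\xi$,
$$|x(t)|\le\beta(|x(0)|,t)+\alpha(\|u\|)+\xi,\qquad t\ge0. \tag{10}$$

(ii) If Assumption 5 also holds, then
$$\sup_{t\ge0}\big(|x(t)-\hat x(t)|+|z(t)-\hat z(t)|\big)\le CE(\varepsilon). \tag{11}$$

(iii) If Assumption 5 holds and all inputs in $\mathcal U$ are $\mu$-Lipschitz, then
$$|x(t)-\hat x(t)|+|z(t)-h(\hat x(t),u(t))-\hat y(t/\varepsilon)|\le C\varepsilon,\qquad t\ge0. \tag{12}$$
The term $\hat y$ may be omitted for $t\ge C\varepsilon\ln(1/\varepsilon)$.

*Remark 2:* The new estimates are (9) and (11). Part (iii) is a corrected form of the accuracy claim of [1] and is close to the classical results [5], [6]. Estimate (10) is of the type proved in [9], [10]. Compared with [8], we need neither contraction nor $\dot u$, but we use one more derivative of the model and do not give closed-form constants.

*Remark 3:* Under a $\gamma$-Hölder input, the lag $y$ can be of order $\varepsilon^\gamma$. The slow error is much smaller, because the first-order effect of $y$ has the form $\varepsilon K(x,u)\dot z$ and largely cancels over time. This identity underlies the classical decoupling of slow and fast variables [17]. We estimate its integral by integration by parts at many amplitude scales, following ideas of Young [15] and Łochowski [16]. The main task is to show that the nonlinear fast state inherits the variation profile of the input, uniformly in $\varepsilon$.

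The proof uses two lemmas. Below, $C$ and $c$ are positive constants independent of $\varepsilon$, time, $u\in\mathcal U$, the initial state and the disturbances. For $R\ge\mu$ and $\Lambda>0$, an *$(R,\Lambda)$-pair* for $u\in\mathcal U$ consists of absolutely continuous functions $(\chi,\zeta)$ on an interval $[0,t_1]$ with
$$|\chi|\le R,\quad|\zeta(0)|\le R,\quad|\dot\chi|\le\Lambda,\quad|\varepsilon\dot\zeta-g(\chi,\zeta,u,0)|\le\Lambda\varepsilon.$$

**Lemma 1 (Fast dynamics):** Let Assumptions 1, 3 and 4 hold. For each $R\ge\mu$ there is $R'$, independent of $\Lambda$, such that the following hold for each $\Lambda$ and all sufficiently small $\varepsilon$. The constants may depend on $R$ and $\Lambda$.

(a) Every $(R,\Lambda)$-pair satisfies $|\zeta|\le R'$.

(b) Let $v$ be a step function on $[a,b]\subset[0,t_1]$ with $|v|\le\mu$ and $|u-v|\le\delta$. There is a function $\kappa_v\ge0$, independent of the pair, such that on $[a,b]$
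$$|\zeta-h(\chi,v)|\le C(\delta+\varepsilon+\kappa_v),\qquad\int_a^b\kappa_v\,dt\le C\varepsilon(1+\operatorname{Var}v). \tag{13}$$

(c) Two pairs for the same input with $\zeta_1(0)=\zeta_2(0)$ satisfy $|\zeta_1-\zeta_2|\le C(\varepsilon+\sup|\chi_1-\chi_2|)$.

*Proof:* (a) Under Assumption 4(b), it suffices to take $\Lambda\varepsilon\le1$.

Under Assumption 4(a), let $H$ bound $|h|$ on $\{|x|\le R,|u|\le\mu\}$, and define increasing radii
$$r_0=\max\{R,H+2\},\qquad r_{k+1}=H+\beta_y(r_k+H,0)+1.$$
Put $R'=r_{2N}$ and choose $L>0$ with $\beta_y(R'+H,L)\le1$.

Consider an interval of length at most $\varepsilon NL$ on which $u$ is within $\delta_*$ of a constant $u_0$. We may take $|u_0|\le\mu$. Suppose $|\zeta|\le r_k$ at its start, with $k\le2N$. Compare $\zeta$ with the solution of the fast equation that has the same initial value, with $u$ frozen at $u_0$ and $\chi$ at its initial value. If $\delta_*$ and then $\varepsilon$ are small enough, Gronwall's inequality in the fast time shows that the two differ by less than $1$. Hence $|\zeta|\le r_{k+1}$ on the interval. If its length is at least $\varepsilon L$, then also $|\zeta|\le H+2\le r_0$ at its end.

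For small $\varepsilon$, each block of length $\varepsilon NL$ splits into at most $N$ such intervals, and one of them has length at least $\varepsilon L$. A block that starts with $|\zeta|\le r_N$ therefore has $|\zeta|\le r_{2N}$ throughout and ends with $|\zeta|\le r_N$. The bound $r_{2N}$ also holds on a final incomplete block. Induction proves (a).

(b) Work on the compact set $|x|\le R$, $|v|\le\mu$, $|\eta|\le R'+H$, with $H$ as above. Let $\psi(\tau;x,v,\eta)$ be the flow of (7). The solution $P(x,v)$ of $PA+A^TP=-I$ is Lipschitz and uniformly positive definite, so (7) is locally exponentially stable, uniformly in $(x,v)$. Together with the bound $\beta_y$, this gives
$$|\psi(\tau;x,v,\eta)|\le Ce^{-c\tau}|\eta| \tag{14}$$
on the whole compact set.

Choose $L_1$ with $Ce^{-cL_1}\le1/2$, and use the standard converse Lyapunov function [6]
$$W(x,v,\eta)=\int_0^{L_1}|\psi(\tau;x,v,\eta)|^2d\tau.$$
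For $\tau\le L_1$, the first derivatives of $\psi$ are bounded, and $|G|\le C|\psi|$ along the flow. Hence
$$c|\eta|^2\le W\le C|\eta|^2,\qquad|\nabla W|\le C|\eta|,\qquad W_\eta G=|\psi(L_1)|^2-|\eta|^2\le-\tfrac34|\eta|^2.$$
In particular, $\sqrt W$ is Lipschitz in all its arguments.

Put $\eta=\zeta-h(\chi,v)$ and $Y=\sqrt{W(\chi,v,\eta)}$. Between jumps of $v$ we have $\varepsilon\dot\eta=G(\chi,v,\eta)+O(\delta+\varepsilon)$, and therefore $\varepsilon\dot Y\le-cY+C(\delta+\varepsilon)$. At a jump, $|\Delta Y|\le C|\Delta v|$. Also $Y(a)\le C$. The comparison lemma now gives (13) with
$$\kappa_v(t)=e^{-c(t-a)/\varepsilon}+\sum_{a<s\le t}|\Delta v(s)|e^{-c(t-s)/\varepsilon}.$$

(c) Put $\varrho=\sup|\chi_1-\chi_2|$ and $D=\zeta_1-\zeta_2$. Then
$$\varepsilon\dot D=\hat A(t)D+O(\varrho+\varepsilon),\qquad\hat A=\int_0^1g_z(\chi_1,\zeta_2+sD,u,0)\,ds.$$
On an interval $[a,b]$ of length at most $1$, choose $v$ as in (b) with $\operatorname{Var}v\le1+\mathcal V(\delta)$. Applying (b) to both pairs gives
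$$|\hat A-A(\chi_1,v)|\le C(\delta+\varrho+\varepsilon+\kappa_v).$$
Along a solution of $\varepsilon\dot w=\hat Aw$, the function $Q=w^TP(\chi_1,v)w$ therefore satisfies
$$\varepsilon\dot Q\le[-c_0+C_1(\delta+\varrho+\varepsilon+\kappa_v)]Q$$
between jumps, with $c_0,C_1>0$ independent of $\delta$. At a jump, $Q$ is multiplied by at most $1+C|\Delta v|$.

Fix $\delta$ with $3C_1\delta\le c_0/2$, and take $\varepsilon\le\delta$. If $\varrho>\delta$, the claim follows from (a). Otherwise (13) gives
$$Q(b)\le Q(a)\exp\big(-c_0(b-a)/(2\varepsilon)+C(2+\mathcal V(\delta))\big).$$
So the transition matrix of $\hat A/\varepsilon$ is bounded by $Ce^{-c(b-a)/\varepsilon}$ when $b-a\le1$. Cut longer intervals into pieces with lengths in $[1/2,1]$. For small $\varepsilon$, the same bound then holds on all intervals with $c/2$ in place of $c$. Variation of constants proves (c). ∎

**Lemma 2 (Accumulated slow residual):** Let Assumptions 1, 3 and 4 hold, let $R\ge\mu$, and let $\varepsilon$ be sufficiently small. Suppose a solution of (5) with $u\in\mathcal U$ has $|z(0)|\le R$ and $|x|\le R$ on $[0,t_1]$. Then $|z|\le R'$ there. Moreover, with $r=\dot x-F(x,u)$, every $[a,b]\subset[0,t_1]$ of length at most $1$ satisfies
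$$\int_a^b|y|^2dt+\Big|\int_a^br\,dt\Big|\le CE(\varepsilon). \tag{15}$$

*Proof:* Choose $\Lambda$ so that $(x,z)$ is an $(R,\Lambda)$-pair as long as $|z|\le R'+1$. By Lemma 1(a), $|z|$ cannot reach $R'+1$. Thus Lemma 1 applies on all of $[0,t_1]$.

*Step 1: Choice of scales.* Put $\delta_j=\mu2^{-j}$ and $\mathcal V_j=1+\mathcal V(\delta_j)$. Let $J\ge0$ be the largest index with $\varepsilon\mathcal V_J\le\delta_J$. It exists for small $\varepsilon$, and $\varepsilon\le\delta_J$.

The function $\min\{\delta,\varepsilon(1+\mathcal V(\delta))\}$ has integral at most $(1+\mu)E(\varepsilon)$ over $(0,\mu]$. It is at least $\varepsilon\mathcal V_j/2$ on $[\delta_{j+1},\delta_j]$ for $j\le J$, and it equals $\delta$ on $(0,\delta_{J+1}]$. Consequently,
$$\delta_J^2+\varepsilon\sum_{j=0}^J\delta_j\mathcal V_j\le CE(\varepsilon). \tag{16}$$

Choose step functions $v_j$ on $[a,b]$ with $|u-v_j|\le\delta_j$ and $\operatorname{Var}v_j\le\mathcal V_j$, taking $v_0=0$. Put $\eta_j=z-h(x,v_j)$ and $\kappa_j=\kappa_{v_j}$. By (13), for $0\le j\le J$,
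$$|\eta_j|,\ |y|\le C_0(\delta_j+\kappa_j),\qquad\int_a^b\kappa_j\,dt\le C\varepsilon\mathcal V_j. \tag{17}$$
Enlarge $C_0$ so that also $|y|\le2C_0\delta_0$.

*Step 2: The quadratic term.* On the set $S_j=\{|y|>2C_0\delta_j\}$ we have $\kappa_j>\delta_j$. Its measure is therefore at most $C\varepsilon\mathcal V_j/\delta_j$. Splitting the integral according to the size of $y$ and using (16),
$$\int_a^b|y|^2dt\le(2C_0\delta_J)^2+\sum_{j=1}^J(2C_0\delta_{j-1})^2\operatorname{meas}S_j\le CE(\varepsilon). \tag{18}$$

*Step 3: The linear term.* Put $B(x,u)=f_z(x,h(x,u),u,0)$. Taylor's formula gives
$$r=By+O(|y|^2+\varepsilon),\qquad\varepsilon\dot z=Ay+O(|y|^2+\varepsilon).$$
The matrix $K=BA^{-1}$ is Lipschitz on compact sets, and
$$r=\varepsilon K(x,u)\dot z+O(|y|^2+\varepsilon). \tag{19}$$
Since $\varepsilon|\dot z|\le C(|y|+\varepsilon)$, replacing $K(x,u)$ by $K(x,v_J)$ changes the integral of (19) by at most
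$$C\delta_J\int_a^b(|y|+\varepsilon)\,dt\le C\Big(\delta_J^2+\int_a^b|y|^2dt+\varepsilon^2\Big)\le CE(\varepsilon).$$
Now write
$$K(x,v_J)=K(x,0)+\sum_{j=1}^JM_j,\qquad M_j=K(x,v_j)-K(x,v_{j-1}).$$
Then $|M_j|\le C\delta_j$ and $\operatorname{Var}M_j\le C\mathcal V_j$. Since $x$ is Lipschitz and $z$ is bounded, integration by parts gives $|\int_a^bK(x,0)\dot z\,dt|\le C$. By (16), (18) and (19), it remains to prove
$$\Big|\int_a^bM_j\dot z\,dt\Big|\le C\delta_j\mathcal V_j,\qquad1\le j\le J. \tag{20}$$

*Step 4: The variation profile of $z$.* Let $\pi_j$ be the nearest-point projection onto the ball of radius $2C_0\delta_j$ about the origin. Decompose $z=p_j+q_j$, where
$$p_j=\pi_j(\eta_j),\qquad q_j=h(x,v_j)+\big(\eta_j-\pi_j(\eta_j)\big).$$
Then $|p_j|\le2C_0\delta_j$. We claim that $\operatorname{Var}q_j\le C\mathcal V_j$.

This bound is clear for $h(x,v_j)$. The function $\eta_j-\pi_j(\eta_j)$ has jumps of size at most $C|\Delta v_j|$ and is absolutely continuous between them. It vanishes on $\{|\eta_j|\le2C_0\delta_j\}$, so its derivative vanishes almost everywhere on that set. On the complement, (17) gives $\kappa_j>\delta_j\ge\varepsilon$, and hence
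$$|\dot\eta_j|\le|\dot z|+C\le C(|y|+\varepsilon)/\varepsilon\le C\kappa_j/\varepsilon.$$
Since $\pi_j$ is $1$-Lipschitz, integrating this bound with (17) proves the claim.

The functions $M_j,p_j,q_j$ are right-continuous and of bounded variation. Stieltjes integration by parts gives
$$\int_a^bM_j\dot z\,dt=\int_{(a,b]}M_j\,dq_j+[M_jp_j]_a^b-\int_{(a,b]}dM_j(t)\,p_j(t-).$$
Each term on the right is at most $C\delta_j\mathcal V_j$ in norm. This proves (20). ∎

*Proof of Theorem 1:* We first prove (i). Let $R_0=\max\{\mu,\alpha(\mu)+2\}$, and choose $T_0>0$ with $\beta(R_0,T_0)\le1$. Choose $R\ge\beta(R_0,0)+\alpha(\mu)+1$ large enough to bound all admissible $|z(0)|$.

As long as $|x|\le R$, Lemma 2 applies, and ISS bounds $\hat x_a$ uniformly. For $t\in[a,a+T]$ within this time range,
$$|x(t)-\hat x_a(t)|\le C\int_a^t|x-\hat x_a|\,ds+C(T+1)E(\varepsilon).$$
Gronwall's inequality gives the second estimate in (9) on that range.

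Take $\varepsilon$ so small that $C_{T_0}E(\varepsilon)<1$. If $|x(kT_0)|\le R_0$, then $|x|<R$ on $[kT_0,(k+1)T_0]$, and $|x((k+1)T_0)|\le\alpha(\mu)+2\le R_0$. By induction, $|x|<R$ and $|z|\le R'$ for all time. Thus the solution is global, and (9) and (15) hold on the whole half-line.

For (10), choose $T$ with $\beta(R,T)\le\xi/2$ and then $\varepsilon$ with $C_TE(\varepsilon)\le\xi/2$. Apply (9) and ISS with $a=\max\{0,t-T\}$.

Next we prove (ii). The error $e=x-\hat x$ satisfies
$$\dot e=F_x(\hat x,u)e+r+O(|e|^2),\qquad e(0)=0.$$
For $[a,b]\subset[0,t]$ of length at most $1$, put $\rho(s)=\int_a^sr$. Then
$$\int_a^b\Phi(t,s)r(s)\,ds=\Phi(t,b)\rho(b)+\int_a^b\Phi(t,s)F_x(\hat x,u)\rho(s)\,ds.$$
By (15) and Assumption 5, this is at most $Ce^{-\lambda(t-b)}E(\varepsilon)$ in norm. Sum over consecutive unit intervals. The continuous function $\bar e(t)=\sup_{[0,t]}|e|$ then satisfies
$$\bar e\le C_2E(\varepsilon)+C_3\bar e^2,\qquad\bar e(0)=0.$$
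If $4C_2C_3E(\varepsilon)<1$, it cannot reach $2C_2E(\varepsilon)$. This bounds $x-\hat x$. For a suitable $\Lambda$, both $(x,z)$ and $(\hat x,\hat z)$ are $(R,\Lambda)$-pairs. Lemma 1(a) shows that $\hat z$ is global, and Lemma 1(c) completes (11).

Finally, for $\mu$-Lipschitz inputs we may take $\mathcal V\equiv\mu$, so $E(\varepsilon)\le C\varepsilon$. Put $\zeta=h(\hat x,u)+\hat y(t/\varepsilon)$. Then $\zeta(0)=z(0)$ and
$$\varepsilon\dot\zeta-g(\hat x,\zeta,u,0)=\varepsilon\tfrac{d}{dt}h(\hat x,u)+G(x(0),u(0),\hat y)-G(\hat x,u,\hat y).$$
Since $G(\cdot,\cdot,0)=0$ and $G_\eta$ is locally Lipschitz, (14) bounds the right side by $C\varepsilon+Cte^{-ct/\varepsilon}\le C\varepsilon$. Thus $(\hat x,\zeta)$ is an $(R,\Lambda)$-pair for some fixed $\Lambda$, and Lemma 1(c) gives (12). By (14), $|\hat y(t/\varepsilon)|\le C\varepsilon$ for $t\ge c^{-1}\varepsilon\ln(1/\varepsilon)$. ∎

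### C. Necessity of the Linearization Conditions

The disturbances in (5) do not appear in the ROM or the BLM. If first-order accuracy is to hold whatever these neglected terms are, neither linearization condition can be weakened. The argument is of Perron type [18], and a similar linearization is used for shadowing in [19].

**Theorem 2:** (a) Let Assumptions 1–4 hold. Suppose that $\sup_{t\ge0}|x-\hat x|\le C_*\varepsilon$ for all small $\varepsilon$, all $u\in\mathcal U$, all $|x(0)|,|y(0)|\le\mu$ and all disturbances. Then Assumption 5 holds.

(b) Let Assumption 1 hold, and let $u\equiv u_0$, $x(0)=x_0$, $y(0)=0$. Suppose that $|x-\hat x|+|z-h(\hat x,u_0)|\le C_*\varepsilon$ on a fixed interval $[0,T]$, for all small $\varepsilon$ and all disturbances. Then $A(x_0,u_0)$ is Hurwitz.

*Proof:* (a) Fix $u$, the initial state and $d_1$, and let $d_2=0$. Write the difference between the disturbed and undisturbed solutions as $\varepsilon(X,Z)$. Then $|X|\le2C_*$, and $Z$ is uniformly bounded by Lemma 1(c). Taylor's formula gives
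$$\dot X=f_xX+f_zZ+d_1+O(\varepsilon),\qquad\varepsilon\dot Z=g_xX+g_zZ+O(\varepsilon),$$
with Jacobians evaluated along the undisturbed solution. By (9), these Jacobians converge in $L^2_{\rm loc}$ to their values at $(\hat x,h(\hat x,u),u,0)$.

The functions $X$ are uniformly Lipschitz. Along a subsequence $\varepsilon\to0$, we have $X\to X_0$ locally uniformly and $Z\to Z_0$ weakly in $L^2_{\rm loc}$, while $\varepsilon\dot Z\to0$ in distributions. Hence $Z_0=-A^{-1}g_xX_0=h_xX_0$ and $\dot X_0=F_xX_0+d_1$, with $X_0(0)=0$. It follows that
$$\Big|\int_0^t\Phi(t,s)d_1(s)\,ds\Big|\le2C_*\quad\text{whenever }|d_1|\le1.$$
Aligning $d_1$ with each row of $\Phi(t,\cdot)$ in turn gives $\int_0^t|\Phi(t,s)|\,ds\le2nC_*$.

The identity $\Phi(t,s)=I+\int_s^t\Phi(t,s')F_x\,ds'$ now yields a uniform bound $|\Phi|\le M_0$. Therefore
$$(t-s)|\Phi(t,s)|\le\int_s^t|\Phi(t,s')|\,|\Phi(s',s)|\,ds'\le2nC_*M_0.$$
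So $|\Phi(t,s)|\le1/2$ when $t-s=4nC_*M_0$. Iterating gives Assumption 5.

(b) Fix $L>0$, and take $d_1=0$ and $d_2(t)=d(t/\varepsilon)$ with $|d|\le1$. Define $(X,Z)$ as above, so that $|Z|\le2C_*$. For $\tau=t/\varepsilon\in[0,L]$, both solutions are within $O(\varepsilon)$ of $(x_0,h(x_0,u_0))$. Also $\dot X=O(1)$, so $X=O(\varepsilon)$. With $A=A(x_0,u_0)$, we obtain $dZ/d\tau=AZ+d+O(\varepsilon)$.

Letting $\varepsilon\to0$ gives $|\int_0^Le^{A(L-\tau)}d(\tau)\,d\tau|\le2C_*$ for all $L$ and $d$. Aligning $d$ with the rows again gives $\int_0^\infty|e^{A\tau}|\,d\tau<\infty$, so $A$ is Hurwitz. ∎

### D. LSOR with Embedded Assessment

The results give the following procedure for a model satisfying Assumption 1. Its conclusions hold for sufficiently small $\varepsilon$.

**Algorithm 1**

1. Choose the slow and fast states, and derive (6) and (7).
2. Bound the amplitude and profile of the inputs, and compute $E$ from (2).
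3. Check Assumptions 2–4. If they hold, (9) and (10) certify finite-horizon accuracy and practical stability. Otherwise, revise the choice of states or the input class.
4. Check Assumption 5. If it holds, (11) certifies accuracy for all time.
5. If the fast states are needed, compute them from (8). For Lipschitz inputs, (12) may be used instead.

## IV. Case Study

### A. Setup and Step Response

All cases are solved analytically. For the inverter block (1), we have $h=u$, the ROM is $\dot{\hat x}=-\hat x+|u|^2$, and the BLM is $d\eta/d\tau=-\eta$. Assumptions 1–5 hold for every family in Definition 1, with alternative 4(b). The slow error satisfies
$$\dot e=-e+u\,\overline{(z-u)}. \tag{21}$$
Take $\omega=0$ and $\varepsilon<1$, and let the input step from $u_0$ to $u_1$ while the system is in steady state. At time $s$ after the step,
$$e=u_1\overline{(u_0-u_1)}\,\frac{\varepsilon}{1-\varepsilon}\big(e^{-s}-e^{-s/\varepsilon}\big).$$
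The slow error is $O(\varepsilon)$, although $y$ is of order one just after the step.

### B. Performance under a Worst-Case Input

**Theorem 3:** For every $\mu>0$ and every nonincreasing $\mathcal V:(0,\mu]\to[0,\infty)$, there is one uniformly continuous input with amplitude $\mu$ and profile $\mathcal V$ for which (1) satisfies
$$\limsup_{t\to\infty}|x(t)-\hat x(t)|\ge\frac1{23}\int_0^\mu\min\{\delta,\varepsilon\mathcal V(\delta)\}\,d\delta \tag{22}$$
for every $\varepsilon>0$ and every initial state. If $\mathcal V\not\equiv0$, the right side is at least $cE(\varepsilon)$ for $\varepsilon\le1$.

*Proof:* We superpose circular motions, as in the classical examples for Young's integral [15]. Put $\delta_j=\mu2^{-j}$ and $a_j=\delta_j/2$. Let $D_0=\mathcal V(\delta_0)$ and $D_j=\mathcal V(\delta_j)-\mathcal V(\delta_{j-1})\ge0$ for $j\ge1$. Define
$$u(t)=\sum_{j\ge0}a_je^{\mathrm i\nu_jt},\qquad\nu_j=D_j/a_j. \tag{23}$$
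The series converges uniformly, so $u$ is uniformly continuous and $\|u\|\le\mu$.

Let $\delta\in(\delta_{k+1},\delta_k]$. The sum over $j\le k$ is within $\delta_{k+1}<\delta$ of $u$. Its Lipschitz constant is at most $\sum_{j\le k}D_j=\mathcal V(\delta_k)\le\mathcal V(\delta)$. Sampling it on a fine grid shows that $u$ has profile $\mathcal V$.

Put $\theta_j=\varepsilon(\nu_j+\omega)\ge\varepsilon\nu_j$. Up to a decaying transient, $z=\sum_ja_je^{\mathrm i\nu_jt}/(1+\mathrm i\theta_j)$. Since $e$ is bounded, (21) shows that its long-time average equals that of $u\,\overline{(z-u)}$. By absolute convergence, this average is
$$\langle e\rangle=\sum_{j,k:\ \nu_j=\nu_k}a_ja_k\frac{\mathrm i\theta_k-\theta_k^2}{1+\theta_k^2}.$$
We have $\sqrt2\,|\langle e\rangle|\ge\operatorname{Im}\langle e\rangle-\operatorname{Re}\langle e\rangle$, and $(\theta+\theta^2)/(1+\theta^2)\ge\min\{1,\theta\}$ for $\theta\ge0$. Dropping the nonnegative terms with $j\ne k$ gives
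$$\sqrt2\,\limsup_{t\to\infty}|e(t)|\ge\sum_{j\ge0}a_j\min\{a_j,\varepsilon D_j\}. \tag{24}$$

Let $I(\varepsilon)$ be the integral in (22). Split it over the intervals $[\delta_k,\delta_{k-1}]$. Using $\mathcal V(\delta_k)=\sum_{j\le k}D_j$ and $\sum_{k\ge j}a_k=2a_j$, we get
$$\begin{aligned}I(\varepsilon)&\le8\sum_{k\ge1}a_k\min\{a_k,\varepsilon\mathcal V(\delta_k)\}\\&\le8\sum_{k\ge0}a_k\sum_{j\le k}\min\{a_j,\varepsilon D_j\}=16\sum_{j\ge0}a_j\min\{a_j,\varepsilon D_j\}.\end{aligned}$$
Since $16\sqrt2<23$, this and (24) prove (22). Finally, $I(\varepsilon)\ge\varepsilon I(1)$ for $\varepsilon\le1$, and $I(1)>0$ if $\mathcal V\not\equiv0$. Hence $E(\varepsilon)\le(1+1/I(1))I(\varepsilon)$. ∎

**Corollary 1:** Fix $\mu$ and $\mathcal V$. The estimate $\sup_{t\ge0}|x-\hat x|=O(\varepsilon)$ holds for every system and input family satisfying Assumptions 1–5 with these data if and only if
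$$\int_0^\mu\mathcal V(\delta)\,d\delta<\infty.$$
Under Assumptions 1–3 and 5, the worst-case rates for the piecewise $\gamma$-Hölder inputs of Section II-B are:

| Hölder exponent | Sharp all-time slow error |
|---|---|
| $1/2<\gamma\le1$ | $\varepsilon$ |
| $\gamma=1/2$ | $\varepsilon\ln(1/\varepsilon)$ |
| $0<\gamma<1/2$ | $\varepsilon^{2\gamma}$ |

*Proof:* The integral test follows from (3), (11) and (22). The upper bounds in the table follow from (4) and (11).

For the lower bounds, take $\mathcal V(\delta)=\delta^{1-1/\gamma}$ in (23). If $\gamma=1$, the input is Lipschitz. If $\gamma<1$, then $\nu_j\le C2^{j/\gamma}$, and
$$|u(t)-u(s)|\le\sum_ja_j\min\{2,\nu_j|t-s|\}\le C|t-s|^\gamma.$$
Thus the input is $\gamma$-Hölder, and (22) and (4) give the stated rates. ∎

### C. Failure without the Linearization Conditions

Both examples below have no disturbances and satisfy all hypotheses of [1, Thm. 1]. Their vector fields are smooth and bounded, with bounded first and second derivatives, and $h=0$.

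*Example 1 (Assumption 5 fails):* Consider
$$\dot x=\tanh(z-x+2\tanh u\tanh x),\qquad\varepsilon\dot z=-\tanh z.$$
The BLM is GAS with $A=-1$. The ROM is ISS, because $xF(x,u)\le-|x|\tanh(|x|/2)$ when $|x|\ge4|u|$. Its unforced origin is exponentially stable.

Take $u\equiv1$, $x(0)=0$ and $z(0)=1$. Then $\hat x\equiv0$. Since $z>0$, the state $x$ becomes positive and thereafter dominates a ROM solution with a positive initial value. For $0<x\le1$, we have $2\tanh1\,\tanh x\ge2(\tanh1)^2x>x$, so $F(x,1)>0$. Hence $\sup_t|x-\hat x|>1$ for every $\varepsilon>0$.

*Example 2 (The Hurwitz condition fails):* For $z\in\mathbb C$, consider
$$\dot x=-\tanh x,\qquad\varepsilon\dot z=\frac{(\mathrm i-|z|^2)z}{(1+|z|^2)^{3/2}}.$$
The matrix $A$ is invertible, with eigenvalues $\pm\mathrm i$. We have $d|z|/d\tau=-|z|^3(1+|z|^2)^{-3/2}$, so the BLM is GAS. For $z(0)=1$, comparison with $d|z|/d\tau=-|z|^3$ gives $|z(T)|\ge(1+2T/\varepsilon)^{-1/2}$. Thus $z-h$ is not $O(\varepsilon)$ at any fixed $T>0$.

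These examples contradict the accuracy statements of [1, Thm. 1]. They do not affect its practical stability estimates, which go back to [9].

## V. Conclusion

This paper has determined how input roughness limits the accuracy of SPT-based order reduction. Under Assumptions 1–5, the all-time error is $O(E(\varepsilon))$, and an inverter power calculation block attains this rate for every nonzero variation profile. First-order accuracy is therefore guaranteed exactly when the profile is integrable, which includes steps and all Hölder exponents above $1/2$. The two linearization conditions are necessary when this accuracy must persist under $O(\varepsilon)$ disturbances. Sharpness is in the worst case over systems and inputs, so a particular MG may do better. Numerical values of $C$ and $\varepsilon^*$ for a full network model have not been computed.

## References

[1] Z. Ma, Z. Wang, Y. Yuan, and T. Hong, "Singular perturbation-based large-signal order reduction of microgrids for stability and accuracy synthesis with control," arXiv:1910.03687.

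[2] L. Luo and S. V. Dhople, "Spatiotemporal model reduction of inverter-based islanded microgrids," *IEEE Trans. Energy Convers.*, vol. 29, 2014.

[3] M. Rasheduzzaman, J. A. Mueller, and J. W. Kimball, "Reduced-order small-signal model of microgrid systems," *IEEE Trans. Sustain. Energy*, vol. 6, 2015.

[4] H. Zhang *et al.*, "Modular model order reduction for inverter-based power systems with stability and accuracy guarantees," arXiv:2610.02477.

[5] F. C. Hoppensteadt, "Singular perturbations on the infinite interval," *Trans. Amer. Math. Soc.*, vol. 123, 1966.

[6] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[7] D. Del Vecchio and J.-J. E. Slotine, "A contraction theory approach to singularly perturbed systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[8] L. Cothren, F. Bullo, and E. Dall'Anese, "Online feedback optimization and singular perturbation via contraction theory," arXiv:2310.07966.

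[9] P. D. Christofides and A. R. Teel, "Singular perturbations and input-to-state stability," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[10] A. R. Teel, L. Moreau, and D. Nešić, "A unified framework for input-to-state stability in systems with two time scales," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[11] V. Gaitsgory, "Suboptimization of singularly perturbed control systems," *SIAM J. Control Optim.*, vol. 30, 1992.

[12] M. Quincampoix and H. Zhang, "Singular perturbations in non-linear optimal control systems," *Differential Integral Equations*, vol. 8, 1995.

[13] V. M. Veliov, "On the model simplification of control/uncertain systems with multiple time scales," IIASA Working Paper WP-96-82, 1996.

[14] P. Friz, P. Gassiat, and T. Lyons, "Physical Brownian motion in a magnetic field as a rough path," *Trans. Amer. Math. Soc.*, vol. 367, 2015.

[15] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, vol. 67, 1936.

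[16] R. M. Łochowski, "A new theorem on the existence of the Riemann–Stieltjes integral and an improved version of the Loéve–Young inequality," arXiv:1403.5413.

[17] P. V. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

[18] W. A. Coppel, *Dichotomies in Stability Theory*. Springer, 1978.

[19] S. Yu. Pilyugin and S. Tikhomirov, "Lipschitz shadowing implies structural stability," *Nonlinearity*, vol. 23, 2010.
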